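# Pattern Graph Models with Scarce Complete Cases: What an Outcome Model Can Gain, and How to Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern graphs identify the distribution of non-monotone, nonignorable missing data by extrapolating from the complete cases, which are often rare. A joint outcome model has been proposed as a way to draw on the many incomplete records. We determine how much such a model can gain, for every regular pattern graph with unrestricted odds. As the complete-case probability $\varepsilon$ tends to zero, the identification formula becomes a bijection onto a worst-case identification region. We prove this, with uniform Lipschitz bounds, for densities bounded above and below on arbitrary product spaces. Consequently, under any model for such densities, the effective sample size is $n\varepsilon$ in every direction that leaves one specific margin unchanged. We derive the exact efficiency bound in this limit from the Poisson equation of a Gibbs sampler, and we construct an estimator that attains it. The bound is in line with the gains reported for two-step fractional imputation. It also shows that this procedure can be inefficient by an arbitrarily large factor.

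## 1 Introduction

When several variables are subject to nonresponse, few units may be fully observed even though each variable is observed often. The analyst then has a large sample of incomplete records and a small sample of complete ones. Which of the two sample sizes governs precision depends on what is assumed about the response mechanism.

Under missingness at random (MAR; Rubin, 1976), a parametric outcome model can take the place of the complete cases. For example, if three categorical variables are observed in all three pairs, a log-linear model without the three-way interaction is estimable at the root-$n$ rate from the pairs alone. However, MAR is hard to motivate for non-monotone patterns (Robins and Gill, 1997). The pattern graphs of Chen (2022) provide a large family of alternatives, including the complete-case missing value restriction (Little, 1993; Tchetgen Tchetgen et al., 2018). Chen (2022), Dong et al. (2025), and Suen and Chen (2026) developed estimators in this framework.

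Cho, Kim, and Berg (2026) combined a pattern graph with a single parametric model for the outcomes, so that all patterns contribute to one likelihood. Their simulations showed substantial gains for a joint probability when about 4% of the units were complete. Their theory holds the complete-case probability fixed and makes no efficiency claim. Three questions therefore remain. Can an outcome model improve the rate of convergence, as it does under MAR? If not, how large is the gain? Which estimator achieves it?

Related work on a vanishing fraction of complete records concerns MAR settings with a missing outcome (Zhang et al., 2023; Kallus and Mao, 2025). Another line of work asks when a nonignorable model has an observationally equivalent MAR counterpart (Molenberghs et al., 2008). That counterpart keeps the same outcome distribution only under a special condition (Morikawa et al., 2026), which is why an outcome model is informative under MAR. We show that pattern graphs behave in the opposite way. Without complete cases, the odds can be adjusted to fit any outcome distribution in the interior of a worst-case region in the sense of Manski (2003).

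This fact, Theorem 1, is the basis of our answers. For finite sample spaces, the underlying bijection is essentially known in other language: weighted Shapley values fill the core of a convex game (Monderer et al., 1992), and the Luce choice model fits all interior marginal choice data (Azrieli and Rehbeck, 2022). Uniform bounds for a related system with pairwise structure were obtained by Chatterjee et al. (2011). We reduce an arbitrary pattern graph to such a system. We then solve the system for general outcomes and arbitrarily overlapping patterns, with bounds that do not depend on the sample space.

The statistical consequences are as follows. Apart from features determined by one margin, an outcome model cannot improve on the complete-case rate (Theorem 2). The possible gain is an explicit constant factor (Theorem 3). It is attained by an estimator that obtains the odds from the incomplete records for each candidate parameter, and then selects the parameter using the complete records (Theorem 4).

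Section 2 introduces the notation and the existing methods. Section 3 describes the proposed estimator, and Section 4 states the theory. Section 5 compares the results with two-step fractional imputation, and Section 6 discusses their scope. Proofs are in Appendices A–C.

## 2 Background on Pattern Graphs

### 2.1 Setup and identification

Let $Y=(Y_1,\ldots,Y_p)$ have density $f$ with respect to a product probability measure $\mu$. The coordinates may be categorical, continuous, or mixed. The response pattern $\Delta$ takes values in a set $\mathcal D\subset\{0,1\}^p$ that contains the complete pattern $\mathbf 1$. We assume that $\mathcal D_0=\mathcal D\setminus\{\mathbf 1\}$ is nonempty. The data are $n$ independent copies of $(\Delta,Y_\Delta)$, and the target is $\zeta=\mathbb E\,h(Y)$ for a bounded function $h$.

For $r\in\{0,1\}^p$, let $y_r$ be the subvector observed under $r$. Let $M_r$ be the operator that integrates out the other coordinates under $\mu$. Then $M_rM_s=M_{r\wedge s}$, where $\wedge$ is the coordinatewise minimum.

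Let $\mathbb B$ be the Banach space of bounded measurable functions with the supremum norm $\|\cdot\|_\infty$, and let $\mathbb B_+$ consist of its members with positive infimum. Identities in $\mathbb B$ hold at every point. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\mu)$ and $L^2(\mu)$.

A regular pattern graph gives each $r\in\mathcal D_0$ a nonempty parent set $\mathrm{pa}(r)\subset\{t\in\mathcal D:t>r\}$. With $\pi_r(y)=\mathbb P(\Delta=r\mid Y=y)$, the identifying assumption is
$$
\pi_r(y)=O_r(y_r)\sum_{t\in\mathrm{pa}(r)}\pi_t(y),\qquad r\in\mathcal D_0. \tag{1}
$$
We impose no functional form on the odds $O_r$.

Call a pattern a *root* if $\mathbf 1$ is its only parent. The set $\mathcal S$ of roots contains every maximal incomplete pattern. Put
$$
k=|\mathcal S|,\qquad w=\bigwedge_{s\in\mathcal S}s .
$$
Thus $Y_w$ consists of the variables observed under every root. It may be empty.

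We describe an observed-data law by a triple $(\varepsilon,q,g)$. Here $\varepsilon=\mathbb P(\Delta=\mathbf 1)$, $q$ is the density of $Y$ given $\Delta=\mathbf 1$, and $g=(g_r)_{r\in\mathcal D_0}$ is the density of $(\Delta,Y_\Delta)$ given $\Delta\ne\mathbf 1$. Except in Proposition 1, we assume $q,g_r\in\mathbb B_+$.

Under (1), the functions $Q_r=f\pi_r$ satisfy $Q_{\mathbf 1}=\varepsilon q$ and
$$
Q_s=(1-\varepsilon)g_s\frac{q}{M_sq}\quad(s\in\mathcal S),\qquad
Q_r=(1-\varepsilon)g_r\frac{\sum_{t\in\mathrm{pa}(r)}Q_t}{M_r\sum_{t\in\mathrm{pa}(r)}Q_t}\quad(r\in\mathcal D_0\setminus\mathcal S). \tag{2}
$$
This recursion, due to Chen (2022), identifies
$$
f=F(\varepsilon,q,g):=\sum_{r\in\mathcal D}Q_r .
$$
Conversely, for $0<\varepsilon<1$, (2) defines a joint law that satisfies (1) and has the given triple.

### 2.2 Existing methods

The weighting, regression adjustment, and augmented estimators of Chen (2022) estimate $\int hF(\varepsilon,q,g)\,d\mu$ without a model for $f$.

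The procedure of Cho et al. (2026) has two steps. It first fits each odds function by a logistic regression of a pattern against its parents. It then holds the fitted odds fixed and maximizes the observed-data likelihood over the outcome model, using fractional imputation (FI; Kim, 2011). The first step compares each root with the complete cases, so the precision of the fitted root odds depends on their number.

## 3 Proposed Method for Scarce Complete Cases

### 3.1 The limiting identification formula

Every non-root in $\mathcal D_0$ has an incomplete parent. Hence (2) is well defined and smooth at $\varepsilon=0$. There $M_tQ_t=g_t$ for $t\in\mathcal D_0$, so each non-root satisfies
$$
Q_r=a_r\sum_{t\in\mathrm{pa}(r)}Q_t,\qquad a_r=\frac{g_r}{\sum_{t\in\mathrm{pa}(r)\setminus\{\mathbf 1\}}M_rg_t}.
$$
Working upward through the graph, define
$$
H_t=1+\sum_{r:\,t\in\mathrm{pa}(r)}a_rH_r\quad(t\in\mathcal D_0),\qquad v_s=g_sH_s\quad(s\in\mathcal S).
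$$
Each $H_t$ is a function of $y_t$. Multiplying the recursion for $Q_r$ by $H_r$ and summing over non-roots gives $\sum_tQ_t=\sum_{s\in\mathcal S}H_sQ_s$. Therefore
$$
F(0,q,g)=\mathcal E(q):=q\sum_{s\in\mathcal S}\frac{v_s}{M_sq}. \tag{3}
$$

The collection $v=(v_s)$ depends on $g$ alone. It is the distribution of the incomplete records after each has been imputed upward to a root. For the star graph, in which every incomplete pattern is a root, $v=g$.

Multiplying $q$ by a function of $y_w$ does not change $\mathcal E(q)$. We therefore write $q=\gamma\xi$, where $\gamma=M_wq$ and $\xi$ lies in the set of conditional densities
$$
\mathcal X=\{\xi\in\mathbb B_+:M_w\xi=1\}.
$$
For every $\xi$, the $Y_w$-margin of $\mathcal E(\xi)$ is $\bar v=\sum_sM_wv_s$.

*Remark.* This limit arises when the intercepts of the root odds increase. Fix $f$ and functions $a_r(y_r)$ in $\mathbb B_+$, and take
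$$
O_s=a_s/\varepsilon\quad(s\in\mathcal S),\qquad O_r=a_r\quad(r\in\mathcal D_0\setminus\mathcal S). \tag{4}
$$
Scale the root functions so that $q=f/\sum_sa_sH_s$ integrates to one. The complete-case probability is then $\varepsilon\{1+O(\varepsilon)\}$. The triple converges uniformly to $(0,q,g)$, where $g_s=a_sM_sq$ for roots and $g_r=a_r\sum_{t\in\mathrm{pa}(r)\setminus\{\mathbf 1\}}M_rg_t$ otherwise.

### 3.2 Estimation procedure

For estimation, we leave the distribution of $Y_w$ unrestricted and model the conditional density of $Y$ given $Y_w$ as $\rho_\theta\in\mathcal X$, $\theta\in\Theta$. When $Y_w$ is empty, this is a model for $f$ itself.

Write $\eta=(\varepsilon,\gamma,g)$, and let
$$
\Gamma(\xi,\eta)=\frac{F(\varepsilon,\gamma\xi,g)}{M_wF(\varepsilon,\gamma\xi,g)}
$$
be the conditional outcome density implied by the graph. The procedure is as follows.

1. Estimate $\varepsilon$ by the sample proportion, $g$ from the incomplete records, and $\gamma$ from the values of $Y_w$ in the complete records. Call the result $\hat\eta$.

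2. For a large constant $K$, compute
$$
(\hat\theta,\hat\xi)=\arg\max\Big\{\sum_{i:\Delta_i=\mathbf 1}\log\xi(Y_i):\ \theta\in\Theta,\ \xi\in\mathcal X,\ K^{-1}\le\xi\le K,\ \Gamma(\xi,\hat\eta)=\rho_\theta\Big\}. \tag{5}
$$

3. Set $\hat\zeta=\int hF(\hat\varepsilon,\hat\gamma\hat\xi,\hat g)\,d\mu$.

Near the truth, the constraint in (5) determines $\xi$, and hence the odds, for each $\theta$. The complete cases then follow a finite-dimensional conditional model, although the odds are unrestricted.

## 4 Theoretical Properties

### 4.1 What the incomplete records determine

Define the convex sets
$$
\mathcal C_K(g)=\Big\{\sum_{s\in\mathcal S}x_s:\ K^{-1}\le x_s(y)\le K,\ M_sx_s=v_s\Big\},\qquad \mathcal C(g)=\bigcup_{K\ge 1}\mathcal C_K(g).
$$
A density $f$ belongs to $\mathcal C(g)$ when it can produce the root data $v$ under some mechanism $x_s/f$ that is bounded away from zero. That mechanism may depend on the missing values in any way. For categorical outcomes, $\mathcal C(g)$ is the relative interior of the worst-case identification region for $v$.

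**Theorem 1 (Global inversion).** *For every regular pattern graph, $\mathcal E$ maps $\mathcal X$ one-to-one onto $\mathcal C(g)$. Write $\xi_f=\mathcal E^{-1}(f)$. There is a constant $C$, depending only on $K$ and $p$, such that for all $f,f'\in\mathcal C_K(g)$,*
$$
C^{-1}\le\xi_f\le C,\qquad \|\xi_f-\xi_{f'}\|_\nu\le C\|f-f'\|_\nu\quad(\nu=1,2,\infty). \tag{6}
$$
*Each member of $\mathcal C(g)$ has a neighborhood in $\{f\in\mathbb B:M_wf=\bar v\}$ that is contained in some $\mathcal C_K(g)$.*

The incomplete records thus determine the law of $Y_w$ and place no other local restriction on $f$. For the star graph, they reveal exactly as much as they would under an unrestricted positive mechanism.

### 4.2 The effective sample size

Fix $g$ and a density $\gamma\in\mathbb B_+$ for $Y_w$. For $f\in\mathcal C_K(g)$ and $0<\varepsilon\le1/2$, let $\mathbb P_{f,\varepsilon}$ be the observed-data law generated by $f$ and the odds
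$$
O_s=\frac{g_s}{\varepsilon\gamma M_s\xi_f}\quad(s\in\mathcal S),\qquad O_r=a_r\quad(r\in\mathcal D_0\setminus\mathcal S). \tag{7}
$$
Every law of the form (4) is obtained in this way for suitable $g$ and $\gamma$.

**Theorem 2 (Effective sample size).** *There is a constant $C$, free of $f$, $f'$, and $\varepsilon$, with the following properties.*

*(i) The complete-case probability under $\mathbb P_{f,\varepsilon}$ lies in $[\varepsilon/(1+C\varepsilon),\varepsilon]$. The $\chi^2$-divergence of $\mathbb P_{f,\varepsilon}$ from the law with triple $(\varepsilon,\gamma\xi_f,g)$ is at most $C\varepsilon^2$.*

*(ii) For all $f,f'\in\mathcal C_K(g)$,*
$$
\chi^2(\mathbb P_{f,\varepsilon},\mathbb P_{f',\varepsilon})\le C\varepsilon\|f-f'\|_2^2 .
$$

*(iii) Conversely, take any two laws satisfying (1) whose complete-case probabilities lie in $[\varepsilon,1/2]$ and whose densities $q,g_r$ lie in $[K^{-1},K]$. If their outcome densities are $f$ and $f'$, the squared Hellinger distance between their observed-data laws is at least $\varepsilon\|f-f'\|_2^2/C$.*

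The theorem holds for all pairs $f,f'$, so it applies inside any outcome model, parametric or not. Up to constants, $n$ records separate two members of $\mathcal C_K(g)$ as well as $n\varepsilon$ fully observed records would.

**Corollary 1 (No improvement in rate).** *Suppose an outcome model contains densities $f_t$, $0\le t\le t_0$, with $f_0\in\mathcal C(g)$ and*
$$
M_wf_t=M_wf_0,\qquad \|f_t-f_0\|_\infty\le C_0t,\qquad |\zeta(f_t)-\zeta(f_0)|\ge t/C_0 .
$$
*Then there are $c,t_1>0$ such that, for all $n$, all $0<\varepsilon\le1/2$, and every estimator $\tilde\zeta$,*
$$
\sup_{0\le t\le t_1}\mathbb E_{f_t,\varepsilon}|\tilde\zeta-\zeta(f_t)|\ge c\min\{1,(n\varepsilon)^{-1/2}\}.
$$
*Moreover, if $n\varepsilon\to0$, the total variation distance between $\mathbb P_{f,\varepsilon}^{\,n}$ and $\mathbb P_{f',\varepsilon}^{\,n}$ tends to zero for any $f,f'\in\mathcal C(g)$.*

Consider again three variables observed in pairs, with incomplete patterns $110$, $101$, and $011$. Here $Y_w$ is empty. Even a one-parameter outcome model is limited to the rate $(n\varepsilon)^{-1/2}$, whereas under MAR the whole two-way log-linear model has rate $n^{-1/2}$.

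The two laws used to prove the lower bound have log odds that differ by $O\{(n\varepsilon)^{-1/2}\}$. A faster rate obtained from a parametric odds model is therefore lost under misspecification of that size.

The condition on $Y_w$ cannot be dropped. The function $M_wF$ is smooth and is free of $q$ at $\varepsilon=0$. For categorical outcomes and $n\varepsilon\to\infty$, its plug-in estimator therefore has error $O_p\{n^{-1/2}+\varepsilon(n\varepsilon)^{-1/2}\}=O_p(n^{-1/2})$.

### 4.3 The efficiency bound and its attainment

We use the following conditions.

**(A1)** The set $\Theta\subset\mathbb R^d$ is compact, and distinct parameters give distinct laws. The map $\theta\mapsto\rho_\theta\in\mathcal X$ is continuous in $\mathbb B$, and it is three times continuously differentiable near an interior point $\theta_0$. The components of $\dot\ell=\partial_\theta\log\rho_\theta|_{\theta_0}$ are linearly independent in $L^2(\mu)$.

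**(A2)** The $n$th sample comes from a law satisfying (1), with conditional outcome density $\rho_{\theta_0}$ and triple $(\varepsilon_n,\gamma_n\xi_n,g_n)$. We have $\varepsilon_n\to0$ and $m:=n\varepsilon_n\to\infty$. The functions $(\gamma_n,\xi_n,g_n)$ converge uniformly to limits $(\gamma,\xi,g)$ with components in $\mathbb B_+$.

Put $\eta_n=(\varepsilon_n,\gamma_n,g_n)$, $\eta_0=(0,\gamma,g)$, $q=\gamma\xi$, and $f=\mathcal E(\xi)$. Define
$$
\sigma_s=\frac{\xi v_s}{fM_s\xi},\qquad T_sz=\mathbb E_q(z\mid Y_s),\qquad Pz=\sum_{s\in\mathcal S}\sigma_sT_sz. \tag{8}
$$
The weights $\sigma_s$ sum to one. Thus $P$ is a random-scan Gibbs sampler: it selects a root and redraws the coordinates missing under that root from the complete-case distribution.

Appendix A shows that the Poisson equation
$$
(I-P)u=\dot\ell,\qquad \mathbb E_q(u\mid Y_w)=0 \tag{9}
$$
has a unique bounded solution. Define
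$$
J=\mathbb E_q(uu^\top),\qquad \dot\zeta=\mathbb E_f(h\dot\ell),\qquad V=\dot\zeta^\top J^{-1}\dot\zeta. \tag{10}
$$

For $(\theta,\eta)$ near $(\theta_0,\eta_0)$, the equation $\Gamma(\cdot,\eta)=\rho_\theta$ has a unique solution $\xi_{\theta,\eta}$ near $\xi$; see Appendix C. For $t\in\mathbb R^d$, let $\mathbb P_{n,t}$ be the law with triple
$$
(\varepsilon_n,\ \gamma_n\xi_{\theta_0+t/\sqrt m,\,\eta_n},\ g_n),
$$
and let $\zeta_{n,t}$ be its target. This law satisfies both the graph and the outcome model.

**Theorem 3 (Efficiency bound).** *Under (A1) and (A2), every sequence of estimators $\tilde\zeta$ satisfies*
$$
\sup_T\ \liminf_{n\to\infty}\ \max_{t\in T}\ m\,\mathbb E_{n,t}(\tilde\zeta-\zeta_{n,t})^2\ge V,
$$
*where $T$ ranges over finite subsets of $\mathbb R^d$. The corresponding bound for $c^\top\theta$ is $c^\top J^{-1}c$. Both bounds hold even if $\eta_n$ is known.*

To attain the bound, we need a condition on the preliminary estimates.

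**(A3)** The constant in (5) satisfies $K^{-1}<\inf\xi\le\sup\xi<K$. The estimate $\hat g$ uses only the incomplete records, and $\|\hat g-g_n\|_\infty=o_p(m^{-1/4})$. For each $r$ and each uniformly bounded nonrandom sequence $\chi_n$,
$$
\int\chi_n(\hat g_r-g_{n,r})\,d\mu=o_p(m^{-1/2}).
$$
Finally, $\|\hat\gamma-\gamma_n\|_\infty=o_p(1)$ and $\varepsilon_n\|\hat\gamma-\gamma_n\|_\infty=o_p(m^{-1/2})$.

**Theorem 4 (Efficiency of the proposed estimator).** *Under (A1)–(A3), the maximum in (5) is attained with probability tending to one, and*
$$
\sqrt{n\varepsilon_n}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,J^{-1}),\qquad
\sqrt{n\varepsilon_n}\,(\hat\zeta-\zeta_{n,0})\xrightarrow{d}N(0,V).
$$

For categorical outcomes, sample proportions satisfy the rate conditions in (A3) along every sequence allowed by (A2). The conditions on $\hat\gamma$ are automatic whenever $Y_w$ is empty or categorical.

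For continuous outcomes, suppose the $g_{n,r}$ lie in a Hölder ball of order $\alpha$ on cubes of dimension at most $d_0$. A standard piecewise-polynomial projection estimator with bandwidth $b$ has uniform error $O_p[b^\alpha+\{\log n/(nb^{d_0})\}^{1/2}]$. Its error in a bounded linear functional is $O_p(b^\alpha+n^{-1/2})$. The conditions on $\hat g$ can therefore be met when
$$
m^{(\alpha+d_0)/(2\alpha)}\log n=o(n).
$$
This always holds if $\alpha>d_0$. It holds for any $\alpha>0$ if complete cases are sufficiently scarce, because the smoothing is done in the large sample.

### 4.4 The size of the gain, and unbounded models

The operator $P$ is self-adjoint in $L^2(f)$. Hence (9) gives $\dot\zeta=\mathbb E_q(u\varphi)$, where
$$
\varphi=(f/q)(I-P)h .
$$
So $V$ is the squared $L^2(q)$-norm of the projection of $\varphi$ on the span of $u$. For a saturated categorical model, that span contains $\varphi$, and the bound is $V_{\rm sat}=\mathbb E_q\varphi^2$. Thus $V/V_{\rm sat}$ is the $R^2$ of the regression of $\varphi$ on $u$ among the complete cases. This ratio measures the entire benefit of the outcome model.

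The information bound does not depend on boundedness of $f$.

**Proposition 1 (Unbounded densities).** *Let $f$ be any strictly positive density. Take the odds (4) with $a_r\in\mathbb B_+$, and define $P$ using $q=f/\sum_sa_sH_s$ and $\sigma_s\propto a_sH_s$. Suppose a regular one-parameter outcome model has score $\dot\ell=(I-P)u$ with $u\in L^2(f)$. Then its efficient information per record, with unrestricted odds, is at most $\varepsilon\,\mathbb E_qu^2+O(\varepsilon^2)$.*

*If $f$ is nonsingular normal and the true odds are constant, every mean or covariance score with $\mathbb E(\dot\ell\mid Y_w)=0$ has this form.*

## 5 Comparison with Two-Step Fractional Imputation

### 5.1 Log-linear models

Let $Y$ be uniform on $\{-1,1\}^p$, and let the true odds be constant. For a set $A$ of variables, put $y^A=\prod_{j\in A}y_j$. Let $\lambda_A$ be the sum of $\sigma_s$ over the roots that observe all of $A$. Then $Py^A=\lambda_Ay^A$.

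Write $h=\sum_Ah_Ay^A$. For a log-linear model containing all terms in $Y_w$ and a further set $\mathcal A$ of terms, (10) becomes
$$
V=\sum_{A\in\mathcal A}h_A^2(1-\lambda_A)^2. \tag{11}
$$

In the simulation of Cho et al. (2026), the roots are $110$ and $101$. Table 1 evaluates (11) with equal root weights. Their table is not uniform, and their odds are nonconstant and restricted, so the comparison is only indicative. Nevertheless, (11) reproduces both the absence of a gain for the marginal probability and the size of the gain for the joint probability.

**Table 1.** Efficiency bounds, and ratios of standard deviations (SD) for the two-way model relative to the saturated model. The last column is computed from Scenarios 3 and 4 of Cho et al. (2026).

| Target | $V$, two-way | $V$, saturated | SD ratio from (11) | Reported SD ratios |
|---|---|---|---|---|
| $\mathbb P(Y_3=1)$ | $1/16$ | $1/16$ | 1 | 0.983, 0.987 |
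| $\mathbb P(Y_1=Y_2=Y_3=1)$ | $2/64$ | $3/64$ | 0.816 | 0.797, 0.835 |

### 5.2 An unbounded loss of efficiency

Two-step FI treats the fitted root odds as known in its second step. It can therefore give the incomplete records far more weight than they deserve.

**Proposition 2.** *Let $\mathcal D=\{11,10,01\}$ and $Y\in\{-1,1\}^2$. Consider the model*
$$
\rho_\theta(y)\propto\exp\{\theta(y_1y_2+\delta y_1)\}
$$
*at $\theta_0=0$, where $\delta>0$ is known. Let $\Delta$ be independent of $Y$, with probabilities $\varepsilon$, $(1-\varepsilon)/2$, and $(1-\varepsilon)/2$. Let $V_{\rm FI}(\varepsilon)$ be the asymptotic variance of $\sqrt n\,\hat\theta_{\rm FI}$ for two-step FI with logistic odds. Then*
$$
\lim_{\varepsilon\to0}\varepsilon V_{\rm FI}(\varepsilon)=\frac1{4\delta^2},\qquad\text{whereas}\qquad J^{-1}=\frac1{1+4\delta^2}.
$$

The logistic models are saturated here, so the two procedures make the same assumptions. The variance ratio $1+1/(4\delta^2)$ is unbounded as $\delta\to0$.

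For the sufficient statistic $h=y_1y_2+\delta y_1$, the limiting scaled variance of FI is $(1+\delta^2)^2/(4\delta^2)$, while $V_{\rm sat}=1+\delta^2/4$. When $\delta\le1/2$, two-step FI with the correct outcome model is therefore less precise, in this limit, than using no outcome model.

## 6 Concluding Remarks

Under a pattern graph with unrestricted odds, abundant incomplete records determine one margin of the outcome distribution and confine the rest to a worst-case region. Locating the truth inside that region requires complete cases. An outcome model reduces the variance by a computable factor, and the estimator (5) realizes the full reduction. For study design, this means that once complete cases are scarce, collecting more incomplete records does not change the leading term $V/m$ of the variance.

Our results treat the graph as fixed and assume that only the complete pattern is rare. Theorems 1–4 require densities bounded above and below. For normal models we have proved the information bound but not its attainment. Efficient estimation when several patterns become rare at different rates is not addressed.

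## Appendix A. Proof of Theorem 1

For $\xi\in\mathcal X$, let $f=\mathcal E(\xi)$ and $b_s=\log(v_s/M_s\xi)$. Define $\sigma_s$, $T_s$, and $P$ by (8), noting that $T_sz=M_s(\xi z)/M_s\xi$. Then
$$
\xi=\frac{f}{\sum_te^{b_t}},\qquad \sigma_s=\frac{e^{b_s}}{\sum_te^{b_t}},\qquad M_s(f\sigma_sz)=v_sT_sz. \tag{12}
$$
Sums over $s$ and $t$ in this appendix run over $\mathcal S$. Taking $x_s=f\sigma_s$ shows that $\mathcal E(\mathcal X)\subset\mathcal C(g)$.

**Lemma 1 (A priori bound).** *If $\xi\in\mathcal X$ and $f=\mathcal E(\xi)\in\mathcal C_K(g)$, then $C^{-1}\le\xi\le C$, where $C$ depends only on $K$ and $p$.*

*Proof.* Write $f=\sum_sx_s$ as in the definition of $\mathcal C_K(g)$. Then $K^{-1}\le f\le kK$, $v_s\ge K^{-1}$, and $k\le2^p$. All these relations hold for each fixed $y_w$, and we do not use the normalization of $f$. We may therefore assume $w=\mathbf 0$, so that $\int\xi\,d\mu=1$.

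*Step 1: the upper bound.* Since $\xi v_s/M_s\xi\le f$, we have $\xi\le kK^2M_s\xi$ for every root $s$. Apply these inequalities successively. Because the product of the operators $M_s$ is $M_{\mathbf 0}$, we obtain
$$
\xi\le(kK^2)^k=:C_1 .
$$

By (12), it remains to bound every $b_s$ from above. Let $b^*=\max_sb_s$. We use two facts. First,
$$
\sum_s\sigma_s(b^*-b_s)\le\sum_se^{-(b^*-b_s)}(b^*-b_s)\le k. \tag{13}
$$
Second, $M_s(f\sigma_s)=v_s=M_sx_s$, and $b_s$ is a function of $y_s$. Hence, for every continuous $\phi$ and every $r\le s$,
$$
M_r\{f\sigma_s\phi(b_s)\}=M_r\{x_s\phi(b_s)\}. \tag{14}
$$

*Step 2: an integral bound.* Apply (14) with $r=\mathbf 0$ and $\phi(b)=b$, and then use (13):
$$
\sum_s\int x_s(b^*-b_s)\,d\mu=\int f\sum_s\sigma_s(b^*-b_s)\,d\mu\le k^2K .
$$
Thus $\sum_s\|b^*-b_s\|_1\le A:=k^2K^2$. Put $\beta=\int b^*d\mu$. The $M_s$ are $L^1$-contractions and $M_sb_s=b_s$, so telescoping their product gives
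$$
\|b^*-\beta\|_1\le\sum_s\|b^*-M_sb^*\|_1\le2A .
$$
By Step 1, the set $\{\xi\ge1/2\}$ has measure at least $1/(2C_1)$. On this set, $b^*\le\log(f/\xi)\le\log(2kK)$. It follows that $\beta\le\log(2kK)+4AC_1$, and hence
$$
\int\max(b^*,0)\,d\mu\le C_2 \tag{15}
$$
for a constant $C_2$ depending only on $k$ and $K$.

*Step 3: from a point to a set of positive measure.* Fix $y$, and write $\mu_r(B)=(M_r1_B)(y)$. Suppose that $r\ne\mathbf 0$ and that $\mu_r(b^*\ge l)\ge c>0$ for some level $l$. Put $L=2A/c$. We claim that
$$
\mu_{r'}(b^*\ge l-L)\ge1/L\quad\text{for some } r'<r. \tag{16}
$$

Let $\phi$ equal 0 below $l-L$, equal 1 above $l$, and be linear in between. By (13),
$$
f\sum_t\sigma_t\phi(b_t)\ge f\phi(b^*)-k^2K/L .
$$
Since $r\ne\mathbf 0=w$, at least one root does not dominate $r$. Therefore
$$
\sum_{t\ge r}x_t\phi(b_t)\le(f-K^{-1})\phi(b^*).
$$
Apply $M_r$ at $y$ to both inequalities and subtract. The terms with $t\ge r$ cancel by (14), leaving
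$$
M_r\Big\{f\sum_{t\not\ge r}\sigma_t\phi(b_t)\Big\}(y)\ge\frac cK-\frac{k^2K}{L}=\frac c{2K}.
$$
The left side is at most $k^2K\max_{t\not\ge r}\mu_r(b_t\ge l-L)$. So some root $t\not\ge r$ satisfies $\mu_r(b_t\ge l-L)\ge1/L$. This event depends only on the coordinates in $t$, so it has the same probability under $\mu_{r\wedge t}$. This proves (16) with $r'=r\wedge t$.

Now fix a root $s$, and start from $r=s$, $l=b_s(y)$, and $c=1$. After at most $p$ applications of (16), we reach $r=\mathbf 0$ and obtain
$$
\mu\{b^*\ge b_s(y)-L'\}\ge c',
$$
where $L'$ and $c'>0$ depend only on $K$ and $p$. By (15), $b_s(y)\le L'+C_2/c'$. ∎

Let $\mathbb B_0=\{z\in\mathbb B:M_wz=0\}$. The set $\mathcal X$ is open in $1+\mathbb B_0$, and $\mathcal E$ is a smooth map from $\mathcal X$ to $\bar v+\mathbb B_0$. The next lemma inverts its derivative by Doeblin's argument. The form of the derivative is the missing information identity for an EM map (Dempster et al., 1977).

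**Lemma 2 (The derivative).** *We have $D\mathcal E(\xi)[\xi u]=f(I-P)u$. This derivative is a bijection of $\mathbb B_0$. Its inverse is bounded in each of $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. The bounds depend only on $k$ and on upper and lower bounds for $\xi$ and the $v_s$.*

*Proof.* The formula follows by differentiating (3). By (12),
$$
\int fz'Pz\,d\mu=\sum_s\int v_s(T_sz')(T_sz)\,d\mu,
$$
so $P$ is self-adjoint in $L^2(f)$. Let $\Pi z=M_w(fz)/M_wf$. The operator $P$ fixes functions of $y_w$, and (12) gives $M_w(fPz)=M_w(fz)$. Hence $P\Pi=\Pi P=\Pi$.

There is $c>0$ such that $Pz\ge cM_sz$ for all $z\ge0$ and all roots $s$. Using each root once,
$$
P^kz\ge c^kM_wz\ge\kappa\,\Pi z\qquad(z\ge0)
$$
for some $\kappa\in(0,1)$. The operator $R=(P^k-\kappa\Pi)/(1-\kappa)$ therefore preserves nonnegativity, constants, and means under $f$. By Jensen's inequality it is a contraction in $L^1(f)$, $L^2(f)$, and $\mathbb B$. The same is true of $P$.

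If $\Pi z=0$, then $P^{kj}z=(1-\kappa)^jR^jz$. So $G=\sum_{j\ge0}P^j$ inverts $I-P$ on $\ker\Pi$, with norm at most $k/\kappa$ in all three spaces. In particular, the kernel of $I-P$ consists of the functions of $y_w$.

Finally, $fz\in\mathbb B_0$ exactly when $\Pi z=0$. The inverse of the derivative is therefore
$$
fz\longmapsto\xi\{Gz-M_w(\xi Gz)\},
$$
which has the stated bounds. The same formula gives the unique solution of (9). ∎

*Proof of Theorem 1.* We first prove injectivity. Suppose $\mathcal E(\xi)=\mathcal E(\xi')=f$. Since $M_s(f\sigma_s)=M_s(f\sigma_s')$,
$$
0=\int f\sum_s(\sigma_s-\sigma_s')(b_s-b_s')\,d\mu=\int f\sum_s(\sigma_s-\sigma_s')(\log\sigma_s-\log\sigma_s')\,d\mu ,
$$
so $\sigma_s=\sigma'_s$ almost everywhere. The following argument gives equality of $\xi$ and $\xi'$ at every point.

Fix $y_w$, so that we may take $w=\mathbf 0$. Let $\lambda=\inf(\xi'/\xi)$ and $z=\xi'/\xi-\lambda\ge0$. The identity $\mathcal E(\xi')=\mathcal E(\xi)$ reads $\sum_s\sigma_s(\lambda+z)/(\lambda+T_sz)=1$, or equivalently
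$$
\sum_s\sigma_s\frac{z-T_sz}{\lambda+T_sz}=0 .
$$
Thus $z$ is a weighted average of the $T_sz$, with weights bounded below. It follows that $z\ge cM_sz$ for every $s$ and some $c>0$, and hence that $z\ge c^k\int z\,d\mu$. Since $\inf z=0$, we get $\int z\,d\mu=0$. Then $\int\xi'd\mu=\int\xi\,d\mu$ forces $\lambda=1$, so $\xi'\ge\xi$. By symmetry, $\xi'=\xi$.

By Lemma 2 and the inverse function theorem, $\mathcal E$ is now a diffeomorphism onto an open subset of $\bar v+\mathbb B_0$. A small neighborhood of any $\xi$ is mapped into a single $\mathcal C_K(g)$.

To prove surjectivity, let $f_1\in\mathcal C(g)$ and $f_0=\mathcal E(1)$. The segment $f_\tau=(1-\tau)f_0+\tau f_1$ lies in one convex set $\mathcal C_K(g)$. Suppose $f_\tau$ is in the range of $\mathcal E$ for all $\tau<\tau^*$. By Lemma 1, the functions $\xi_{f_\tau}$ are uniformly bounded above and below. By Lemma 2, their derivatives in $\tau$ are uniformly bounded in $\mathbb B$. They therefore converge in $\mathcal X$ as $\tau\uparrow\tau^*$, and the limit is mapped to $f_{\tau^*}$. Since the range is open, it contains the whole segment.

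The first part of (6) is Lemma 1. The second follows by integrating the inverse derivative along the segment from $f$ to $f'$. ∎

## Appendix B. Proofs for the Effective Sample Size

*Proof of Theorem 2.* Put $\alpha_s=g_s/(\gamma M_s\xi_f)$. Define $c_{\mathbf 1}=\varepsilon$, $c_s=\alpha_s$ for roots, and $c_r=a_r\sum_{t\in\mathrm{pa}(r)}c_t$ otherwise. The mechanism (7) is $\pi_r=c_r/Z$, where $Z=\sum_rc_r$.

Each $c_r$ is affine in $\varepsilon$. By the calculation leading to (3),
$$
Z=Z^0+\varepsilon Z^1,\qquad Z^0=\sum_s\alpha_sH_s=\frac f{\gamma\xi_f},\qquad 0\le Z^1\le C .
$$
At $\varepsilon=0$, the functions $f\pi_r$ are the $Q_r$ of (2) for the triple $(0,\gamma\xi_f,g)$. Their observed margins are therefore $g_r$. Consequently, the observed-data densities are
$$
f\pi_{\mathbf 1}=\varepsilon R_{\mathbf 1}=\frac{\varepsilon\gamma\xi_f}{1+\varepsilon Z^1/Z^0},\qquad M_r(f\pi_r)=g_r+\varepsilon M_rR_r\quad(r\in\mathcal D_0). \tag{17}
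$$
Here $R_r(y)$ is the average of $\partial(f\pi_r)/\partial\varepsilon$ over $[0,\varepsilon]$. It is a smooth function of $\varepsilon$, $f(y)$, the $\alpha_s(y)$, and the $a_t(y)$. By Theorem 1, these arguments stay in a fixed compact set on which $Z$ is positive. Using (6), we obtain
$$
\|R_r\|_\infty\le C,\qquad \|R_r-R_r'\|_2\le C\|f-f'\|_2 .
$$

The complete-record density in (17) is at least $\varepsilon/C$, and the others are at least $1/C$. Hence
$$
\chi^2(\mathbb P_{f,\varepsilon},\mathbb P_{f',\varepsilon})\le C(\varepsilon^2/\varepsilon+\varepsilon^2)\|f-f'\|_2^2,
$$
which proves (ii). The densities in (17) differ from those of the triple $(\varepsilon,\gamma\xi_f,g)$ by $O(\varepsilon^2)$ on complete records and by $O(\varepsilon)$ otherwise. Together with $\int\gamma\xi_f\,d\mu=1$, this proves (i).

For (iii), denote the triples by $(\varepsilon_1,q,g)$ and $(\varepsilon_2,q',g')$. All functions in (2) are bounded and all denominators are bounded below. Hence
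$$
\|f-f'\|_2\le C\Big(|\varepsilon_1-\varepsilon_2|+\|q-q'\|_2+\sum_r\|g_r-g_r'\|_2\Big).
$$
The complete records contribute
$$
\|\sqrt{\varepsilon_1q}-\sqrt{\varepsilon_2q'}\|_2^2=(\sqrt{\varepsilon_1}-\sqrt{\varepsilon_2})^2+\sqrt{\varepsilon_1\varepsilon_2}\,\|\sqrt q-\sqrt{q'}\|_2^2
$$
to the squared Hellinger distance. The same identity holds for the incomplete records, with $1-\varepsilon_j$ in place of $\varepsilon_j$. Combining these relations proves (iii). ∎

*Proof of Corollary 1.* By Theorem 1, there are $K$ and $t_1>0$ such that $f_t\in\mathcal C_K(g)$ for $t\le t_1$. Take $t=t_1\min\{1,(n\varepsilon)^{-1/2}\}$. By Theorem 2(ii), the Kullback–Leibler divergence between the two $n$-sample laws at $f_t$ and $f_0$ is at most $Cn\varepsilon t^2\le Ct_1^2$.

Reduce $t_1$ so that, by Pinsker's inequality, their total variation distance is at most $1/2$. The sum of the two absolute-error risks is then at least $|\zeta(f_t)-\zeta(f_0)|/2\ge t/(2C_0)$. The last assertion follows from the same divergence bound with $f$ and $f'$ fixed. ∎

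*Proof of Proposition 1.* Perturb $\log f$ in the direction $\dot\ell$, and perturb each root function $\log a_s$ in the direction $\beta_s=-T_su$. Bounded functions are dense in $L^2(f)$, so the latter perturbation lies in the closed nuisance tangent space. The second moment of the resulting observed-data score is therefore an upper bound for the efficient information.

The derivative of $\log q$ is $\dot\ell-\sum_s\sigma_s\beta_s=u$. Hence the derivative of $g_s=a_sM_sq$ is $g_s(\beta_s+T_su)=0$. The other $g_r$ are determined by the $g_s$ and the unperturbed $a_r$, so their derivatives also vanish.

Let $W=|\dot\ell|+\sum_s|\beta_s|$. As in (17), the derivative of $f\pi_r$ differs from its value at $\varepsilon=0$ by at most $C\varepsilon fW$. The score of an incomplete record is thus bounded by $C\varepsilon\,\mathbb E_f(W\mid Y_r)$, and these records contribute $O(\varepsilon^2)$. A complete record has density $\varepsilon q\{1+O(\varepsilon)\}$ and score $u+O(\varepsilon W)$. This gives the bound.

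In the normal case with constant odds, $q=f$ and $P=\sum_s\sigma_s\mathbb E_f(\cdot\mid Y_s)$. This is a self-adjoint operator on the finite-dimensional space of polynomials of degree at most two. A fixed point of this average of projections is fixed by each projection, so it involves only $y_w$. A quadratic score with $\mathbb E(\dot\ell\mid Y_w)=0$ is orthogonal to all such fixed points, and hence lies in the range of $I-P$. ∎

## Appendix C. Proofs for Efficient Estimation

At $\eta_0$ we have $\Gamma(\cdot,\eta_0)=\mathcal E/\bar v$, so $D_\xi\Gamma$ is invertible by Lemma 2. The implicit function theorem gives a locally unique solution $\xi_{\theta,\eta}$ that is three times continuously differentiable. By (A2), $\xi_n=\xi_{\theta_0,\eta_n}$ for large $n$.

Put
$$
\psi_{\theta,\eta}=\partial_\theta\log\xi_{\theta,\eta},\qquad \zeta(\theta,\eta)=\int hF(\varepsilon,\gamma\xi_{\theta,\eta},g)\,d\mu .
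$$
Differentiating $\mathcal E(\xi_{\theta,\eta_0})=\bar v\rho_\theta$ gives $\psi_{\theta_0,\eta_0}=u$ and $\partial_\theta\zeta(\theta_0,\eta_0)=\dot\zeta$. The matrix $J$ is nonsingular by (9) and (A1). Differentiating $M_w\xi_{\theta,\eta}=1$ gives
$$
M_w(\xi_{\theta,\eta}\psi_{\theta,\eta})=0,\qquad \mathbb E_q\,\partial_\theta\psi_{\theta_0,\eta_0}=-J. \tag{18}
$$

Let $N$ be the number of complete cases, and let $\mathbb P_N$ denote the average over them. Then $N/m\to1$ in probability. Given the indicators of completeness, the complete records are independent draws from $q_n=\gamma_n\xi_n$ and are independent of the incomplete records. The functions $\psi_n=\psi_{\theta_0,\eta_n}$ have mean zero under $q_n$ and converge uniformly to $u$. By Lindeberg's theorem,
$$
S_n:=\sqrt m\,\mathbb P_N\psi_n\xrightarrow{d}N(0,J). \tag{19}
$$

*Proof of Theorem 3.* The laws $\mathbb P_{n,t}$ share $\varepsilon_n$, $\gamma_n$, and $g_n$. By (18) and a Taylor expansion in $\mathbb B$, the log-likelihood ratio of the sample is
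$$
N\,\mathbb P_N\log\frac{\xi_{\theta_0+t/\sqrt m,\,\eta_n}}{\xi_n}=t^\top S_n-\tfrac12t^\top Jt+o_p(1).
$$
Also, $\sqrt m(\zeta_{n,t}-\zeta_{n,0})\to\dot\zeta^\top t$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that these two expansions, together with (19), bound the displayed local minimax risk below by the second moment of $N(0,\dot\zeta^\top J^{-1}\dot\zeta)$. The same argument applies to $c^\top\theta$. ∎

*Proof of Theorem 4.*

*Step 1: consistency.* Let $\mathcal A(\eta)$ be the feasible set in (5), with $\eta$ in place of $\hat\eta$. Suppose $\eta^j\to\eta_0$ and $(\theta^j,\xi^j)\in\mathcal A(\eta^j)$. Along a subsequence, $\theta^j$ converges to some $\theta$. The map $\Gamma$ is Lipschitz in $\eta$, uniformly over conditional densities with values in $[K^{-1},K]$. Hence $\mathcal E(\xi^j)\to\bar v\rho_\theta$ in $\mathbb B$.

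All the $\mathcal E(\xi^j)$ lie in one set $\mathcal C_{K'}(g)$. By (6), $\xi^j$ is a Cauchy sequence, and the limiting pair belongs to $\mathcal A(\eta_0)$. It follows that $\mathcal A(\eta_0)$ is compact. It also follows that $\mathcal A(\hat\eta)$ lies in any given neighborhood of $\mathcal A(\eta_0)$ with probability tending to one.

On this compact set, $\mathbb P_N\log\xi'$ converges uniformly in probability to $\mathbb E_q\log\xi'$. By Jensen's inequality, (A1), and Theorem 1, the limit is uniquely maximized at $(\theta_0,\xi)$. The pair $(\theta_0,\xi_{\theta_0,\hat\eta})$ is feasible with probability tending to one and converges to this maximizer.

Therefore all feasible pairs with at least as large a criterion converge uniformly to $(\theta_0,\xi)$ in probability. Near that point, the feasible set is the graph of $\theta\mapsto\xi_{\theta,\hat\eta}$. So, with probability tending to one, the maximum is attained and $\mathbb P_N\psi_{\hat\theta,\hat\eta}=0$. Moreover, $\hat\theta\to\theta_0$ in probability. By (18),
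$$
\{J+o_p(1)\}(\hat\theta-\theta_0)=\mathbb P_N\psi_{\theta_0,\hat\eta}. \tag{20}
$$

*Step 2: the effects of $\hat\varepsilon$ and $\hat\gamma$.* We have $\hat\varepsilon-\varepsilon_n=O_p(\varepsilon_nm^{-1/2})$. Replacing $\hat\varepsilon$ by $\varepsilon_n$ in (20) thus changes the right side by $o_p(m^{-1/2})$.

At $\varepsilon=0$, the solution $\xi_{\theta,\eta}$ does not depend on $\gamma$. Hence $D_\gamma\psi$ has operator norm $O(\varepsilon)$ near $(\theta_0,\eta_0)$. Replacing $\hat\gamma$ by $\gamma_n$ changes the right side by $O_p(\varepsilon_n\|\hat\gamma-\gamma_n\|_\infty)=o_p(m^{-1/2})$.

*Step 3: the effect of $\hat g$.* Put $e=\hat g-g_n$, and evaluate derivatives at $(\theta_0,\eta_n)$. The remaining error is
$$
\mathbb P_ND_g\psi[e]+O_p(\|e\|_\infty^2).
$$
The second term is $o_p(m^{-1/2})$ by (A3). By conditional independence, the first equals $\int q_nD_g\psi[e]\,d\mu+o_p(m^{-1/2})$. Differentiating the first identity in (18) gives
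$$
\int q_nD_g\psi[e]\,d\mu=-\int\gamma_n\psi_n\,D_g\xi[e]\,d\mu,\qquad D_g\xi=-(D_\xi\Gamma)^{-1}D_g\Gamma. \tag{21}
$$

The derivatives of $\Gamma$ are finite sums of compositions of the operators $M_r$ and multiplications by bounded functions. Those functions depend continuously, in $\mathbb B$, on the point of evaluation. The derivatives are therefore bounded and continuous in the $L^1$ operator norm.

Lemma 2 gives $\|D_\xi\Gamma[z]\|_1\ge\|z\|_1/C$ for $z\in\mathbb B_0$ at the limit. By continuity, the same holds for large $n$ with a larger $C$. Thus $\|D_g\xi[e]\|_1\le C\sum_r\|e_r\|_1$.

By duality, each component of the integral in (21) has the form $\sum_r\int\chi_{n,r}e_r\,d\mu$, with nonrandom and uniformly bounded $\chi_{n,r}$. It is $o_p(m^{-1/2})$ by (A3). Equations (19) and (20) now give
$$
\sqrt m(\hat\theta-\theta_0)=J^{-1}S_n+o_p(1)\xrightarrow{d}N(0,J^{-1}).
$$

*Step 4: the target.* We have $\hat\zeta=\zeta(\hat\theta,\hat\eta)$. The function $\zeta(\theta,\eta)$ is twice continuously differentiable and is free of $\gamma$ at $\varepsilon=0$. Its derivative in $g$ is bounded on $L^1$ by the argument in Step 3. The same three replacements therefore give
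$$
\hat\zeta-\zeta_{n,0}=\dot\zeta^\top(\hat\theta-\theta_0)+o_p(m^{-1/2}),
$$
which completes the proof. ∎

*Proof of Proposition 2.* Here $Y_w$ is empty, $P(y_1y_2)=0$, and $Py_1=y_1/2$. Hence $u=y_1y_2+2\delta y_1$ and $J=1+4\delta^2$.

By Theorem 1 of Cho et al. (2026), the influence function of $\hat\theta_{\rm FI}$ is $A_\theta^{-1}(u_\theta-Ba_\phi)$. Here $u_\theta$ is the observed-data score for $\theta$, $A_\theta=\mathbb Eu_\theta^2$, and $a_\phi$ is the influence function of the logistic coefficients. The row vector $B=-\mathbb E\,\partial u_\theta/\partial\phi^\top$ equals the covariance of $u_\theta$ with the observed-data score for $\phi$.

Let $\tau=(1+\varepsilon)/2$, and let $1_r$ be the indicator of pattern $r$. Then
$$
u_\theta=1_{11}(y_1y_2+\delta y_1)+1_{10}\,\delta y_1,\qquad A_\theta=\varepsilon+\delta^2\tau .
$$
By symmetry, the only nonzero entry of $B$ corresponds to the slope of $\log O_{10}$. The observed-data score for this slope is $\{\tau1_{10}-(1-\tau)1_{11}\}y_1$, so that entry is $\delta(1-\tau)^2$. The logistic estimate of the slope has influence function $\{1_{10}/(1-\tau)-1_{11}/\varepsilon\}y_1$.

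Using $\varepsilon+(1-\tau)^2=\tau^2$, we find
$$
u_\theta-Ba_\phi=1_{11}\Big(y_1y_2+\frac{\delta\tau^2}{\varepsilon}y_1\Big)+1_{10}\,\delta\tau y_1 .
$$
Therefore
$$
V_{\rm FI}(\varepsilon)=\frac{\varepsilon+\delta^2\tau^4/\varepsilon+\delta^2\tau^2(1-\tau)}{(\varepsilon+\delta^2\tau)^2}.
$$
As $\varepsilon\to0$, we have $\tau\to1/2$, and so $\varepsilon V_{\rm FI}(\varepsilon)\to1/(4\delta^2)$. ∎
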